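\documentclass[11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{corollary}[defn]{Corollary}

\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\LTV}{\operatorname{LTV}}
\newcommand{\MMI}{\operatorname{MMI}}

\title{Sampling from Imprecise Probabilities:\\ The Canonical Procedure and Its Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

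\begin{abstract}
A probability measure is sampled by drawing a point, and a belief function by drawing a set. General capacities and lower probabilities have had no such procedure, which is the main obstacle to estimating integral imprecise probability metrics (IIPMs) from data. We construct one and determine what sampling can achieve. Our only requirement on a sampler is that it commute with mixtures. For $k$-monotone capacities on $K$ outcomes, a single explicit sampler yields every label-invariant sampler by post-processing. Our main theorem states that the number of samples needed to reach accuracy $\eps$ in lower total variation, minimised over all samplers and estimators, is
\[
\exp\Theta\Big(\log\frac K\eps+\min\Big\{K,\ \frac Kk\log\frac1\eps\Big\}\Big),
\]
with absolute constants, for all $1\le k\le K$. The canonical sampler attains this bound. We also find sharp exponents at both ends of the hierarchy. When $k/K\to\alpha$ there is a phase transition: for $\alpha>1/2$ the cost is $\Theta(K/\eps^2)$, as for precise probabilities, while for $\alpha\le1/2$ the exponent of $1/\eps$ is $2(1-\alpha)/\alpha$. For 2-monotone and for general lower probabilities, nearly $2^K$ samples are necessary, and the minimax rates in Mat\'ern kernel and lower Dudley metrics are logarithmic.
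\end{abstract}

\section{Introduction}

Sampling connects probability theory to statistics. It gives meaning to an empirical distribution, to a Monte Carlo estimate and to a two-sample test. Integral probability metrics \citep{muller} owe much of their use in machine learning to the fact that they can be estimated from draws.

Imprecise probability (IP) represents incomplete knowledge by non-additive set functions \citep{choquet,walley}. \citet{iipm} extended integral probability metrics to such models through the Choquet integral, obtaining the \emph{integral imprecise probability metrics} (IIPMs). They singled out one limitation: IIPMs have no sampling-based estimator, because imprecise models have no canonical sampling procedure. The classical exception is the class of belief functions, which are laws of random sets \citep{dempster,shafer}. Every other capacity has a negative M\"obius mass, so there is no random set to draw. Two questions arise. What should a sample from such a model be? How much can samples reveal, if the procedure is chosen as well as possible?

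This work answers both questions at every level of Choquet's hierarchy, from arbitrary capacities ($k=1$) to belief functions ($k=K$). The procedure, which we call the \emph{scan sampler}, inspects the outcomes in random order. It decides for each whether it belongs to the would-be random set, and it stops at the $k$th positive answer. Monotonicity of order $k$ is exactly what keeps the required conditional probabilities non-negative. We show that no label-invariant sampler is more informative (Theorem~\ref{thm:canonical}). We then determine the optimal sample complexity over all samplers, invariant or not (Theorem~\ref{thm:main}). It is governed by the ratio $K/k$, which gives the order of monotonicity a statistical meaning. Above $k=K/2$, imprecision costs only a constant factor (Theorem~\ref{thm:phase}). For bounded $k$, no procedure does much better than asking about each of the $2^K$ events separately (Theorem~\ref{thm:fixed}).

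Section~\ref{sec:background} recalls capacities and IIPMs. Section~\ref{sec:samplers} develops samplers, and Section~\ref{sec:complexity} gives their sample complexity. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. The proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

\paragraph{Notations.} Except in Corollary~\ref{cor:kernel}, $\cX$ is a set of $K\ge2$ outcomes. Logarithms are natural, and $L=\log(1/\eps)$. We assume $0<\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. For probability measures, $\TV$ is total variation and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\TV^2\le H^2\le2\TV$ and $H^2(P^{\otimes n},Q^{\otimes n})\le nH^2(P,Q)$.

\subsection{Capacities and their order of monotonicity}

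A \emph{capacity} is an increasing set function $\nu$ with $\nu(\emptyset)=0$ and $\nu(\cX)=1$. It has a unique expansion $\nu=\sum_{Z\ne\emptyset}m(Z)u_Z$, where $u_Z(A)=\one[Z\subseteq A]$. The M\"obius masses $m(Z)$ sum to one but may be negative. For disjoint $T,U\subseteq\cX$, put
\[
e_{T,U}(\nu)=\sum_{B\subseteq T}(-1)^{|B|}\,\nu\big(\cX\setminus(U\cup B)\big)=\sum_{T\subseteq Z\subseteq\cX\setminus U}m(Z).
\]
When $m\ge0$, this is the probability that a random set with law $m$ contains $T$ and avoids $U$. In all cases,
\begin{equation}
\label{eq:split}
e_{\emptyset,\emptyset}=1,\qquad e_{\emptyset,\cX}=0,\qquad e_{T,U}=e_{T\cup\{x\},U}+e_{T,U\cup\{x\}}\quad(x\notin T\cup U).
\end{equation}

\begin{defn}
For $1\le k\le K$, the class $\cV_k$ of \textbf{$k$-monotone capacities} consists of those $\nu$ with $e_{T,U}(\nu)\ge0$ whenever $|T|\le k$.
\end{defn}

This is equivalent to the usual definition by inclusion--exclusion inequalities \citep{cj}. Each $\cV_k$ is a polytope. The class $\cV_1$ contains all capacities, and $\cV_K$ consists of the belief functions. \emph{Lower probabilities}, the lower envelopes of sets of probability measures, form a convex class between $\cV_2$ and $\cV_1$.

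\subsection{Integral imprecise probability metrics}

The Choquet integral of $f$ with values in $[a,b]$ is $\int f\,d\nu=a+\int_a^b\nu(\{f\ge t\})\,dt$. It is affine in $\nu$, and it is $1$-Lipschitz in $f$ for the supremum norm. For a function class $\cF$, \citet{iipm} define
\[
\operatorname{IIPM}_\cF(\nu,\mu)=\sup_{f\in\cF}\Big|\int f\,d\nu-\int f\,d\mu\Big|.
\]
Indicator functions give the \emph{lower total variation} $\LTV(\nu,\mu)=\max_A|\nu(A)-\mu(A)|$. The associated measure of epistemic uncertainty of a lower probability is its \emph{maximum mean imprecision}, $\MMI(\nu)=\max_A\{1-\nu(A)-\nu(\cX\setminus A)\}$.

\section{Samplers for imprecise probabilities}
\label{sec:samplers}

Some restriction on a sampling procedure is needed, since otherwise one ``sample'' could be a full description of $\nu$. We impose only the following.

\begin{defn}[Sampler]
A \textbf{sampler} on a convex class $\cW$ of capacities assigns to each $\nu\in\cW$ a probability measure $Q_\nu$ on a fixed measurable space $\Omega$, so that
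\[
Q_{t\nu+(1-t)\mu}=tQ_\nu+(1-t)Q_\mu\qquad(\nu,\mu\in\cW,\ 0\le t\le1).
\]
It is \textbf{label-invariant} if the permutations $\pi$ of $\cX$ act measurably on $\Omega$ with $Q_{\pi\nu}=\pi Q_\nu$, where $(\pi\nu)(A)=\nu(\pi^{-1}A)$. A \textbf{post-processing} of a sampler applies to its output a Markov kernel that does not depend on $\nu$.
\end{defn}

The condition says that tossing a coin to choose between two models, and then sampling, is the same as sampling from their mixture. For example, if each observation comes from a freshly drawn expert, the data depend only on the experts' average capacity. There is no limit on the size of $\Omega$ or on computation.

The definition recovers both classical notions. On probability measures it forces $Q_P=\sum_xP(\{x\})Q_{u_{\{x\}}}$, so a sampler is a post-processing of a random point. On belief functions it forces $Q_\nu=\sum_Zm(Z)Q_{u_Z}$, a post-processing of a random set.

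\subsection{The scan sampler}

\begin{defn}[Scan sampler]
Let $\nu\in\cV_k$. Inspect the outcomes in uniformly random order, keeping a set $T$ of \textbf{hits} and a set $U$ of \textbf{misses}, both initially empty. The next outcome $x$ is a hit with probability $e_{T\cup\{x\},U}(\nu)/e_{T,U}(\nu)$, and a miss otherwise. Stop at the $k$th hit, or when no outcome is left, and return $(T,U)$.
\end{defn}

These are valid probabilities by \eqref{eq:split}. They telescope: given the order, a path with hits $T$ and misses $U$ has probability $e_{T,U}(\nu)$. The output lies in the set $\cT$ of \emph{terminal pairs}, those with $|T|=k$, or with $1\le|T|<k$ and $T\cup U=\cX$. Its law is
\begin{equation}
\label{eq:law}
P_\nu(T,U)=w(T,U)\,e_{T,U}(\nu),\qquad
w(T,U)=\begin{cases}\dfrac{k}{k+|U|}\dbinom{K}{k+|U|}^{-1},&|T|=k,\\[2ex]1,&|T|<k.\end{cases}
\end{equation}
Thus the scan is a label-invariant sampler. Given $(T,U)$, the conditional law of the order does not depend on $\nu$, so we may also regard the order as observed.

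For a probability measure, $T$ is an ordinary draw. For $k=K$, it is the random set. For a different example, take $K=3$ and $k=2$, and let $\nu$ be $0$ on singletons and $1/2$ on pairs, so that $m(\cX)=-1/2$. Exactly one of the first two inspected outcomes is a hit, whichever two they are. No random subset of three points behaves in this way.

\subsection{The scan is canonical}

\begin{theorem}
\label{thm:canonical}
Every label-invariant sampler on $\cV_k$ is a post-processing of the scan sampler. Moreover, every sampler $Q$ on $\cV_k$, invariant or not, satisfies
\begin{equation}
\label{eq:average}
\frac1{K!}\sum_\pi H^2(Q_{\pi\nu},Q_{\pi\mu})\le H^2(P_\nu,P_\mu)\qquad(\nu,\mu\in\cV_k).
\end{equation}
\end{theorem}

So the scan is the greatest label-invariant sampler in the order of \citet{blackwell}, and this determines it up to mutual post-processing. Inequality \eqref{eq:average} lets us compare it with all other samplers in estimation problems.

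\begin{defn}[Sample complexity]
Let $n^\star(\cW,\cF,\eps)$ be the least $n$ for which some sampler on $\cW$ and some estimator, possibly randomised, achieve the following. For every $\nu\in\cW$, from $n$ independent samples, the estimator returns all the integrals $\int f\,d\nu$, $f\in\cF$, simultaneously within $\eps$, with probability at least $2/3$. We write $n^\star(K,k,\eps)$ when $\cW=\cV_k$ and $\cF$ is the class of indicators.
\end{defn}

Fitting a member of $\cW$ to these estimates gives an empirical capacity within $2\eps$ of $\nu$ in $\operatorname{IIPM}_\cF$. Applying the estimator to two models gives their IIPM within $2\eps$.

\begin{corollary}
\label{cor:optimal}
Let $\cF$ be a finite class of functions $\cX\to[0,1]$ that is closed under permutations of $\cX$. The scan sampler achieves accuracy $3\eps$ with $O\big(n^\star(\cV_k,\cF,\eps)\log(|\cF|/\eps)\big)$ samples.
\end{corollary}

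\section{The sample complexity of IIPM estimation}
\label{sec:complexity}

Our main result covers the whole hierarchy.

\begin{theorem}
\label{thm:main}
For all $K\ge2$, $1\le k\le K$ and $0<\eps\le\eps_0$,
\[
\log n^\star(K,k,\eps)\ \asymp\ \log\frac K\eps+\min\Big\{K,\ \frac Kk\log\frac1\eps\Big\}.
\]
The upper bound is attained by averaging explicit functions of scan samples.
\end{theorem}

Two thresholds follow. At fixed accuracy, polynomially many samples suffice if and only if $k=\Omega(K/\log K)$. A number polynomial in both $K$ and $1/\eps$ suffices if and only if $k=\Omega(K)$; for necessity, take $\eps=1/K$.

The idea behind the upper bound is as follows. Starting from $\cX$, delete each outcome outside an event $A$ with probability $t$, and let $\varphi(t)$ be the expected capacity of what remains. The scan gives cheap access to $\varphi$ for $t$ up to about $k/K$, whereas the target is $\varphi(1)=\nu(A)$. For a belief function, $\varphi$ is bounded on a complex disc, and one could extrapolate analytically. For $\nu\in\cV_k$, only $k$ real derivatives have known signs. We construct an extrapolation formula that needs nothing more.

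\subsection{Sharp exponents at both ends of the hierarchy}

\begin{theorem}[Phase transition at $k=K/2$]
\label{thm:phase}
Let $K\to\infty$, with $k/K\to\alpha\in(0,1]$ and $\log(1/\eps)=o(K)$.
\begin{enumerate}
\item If $\alpha>1/2$, then $n^\star(K,k,\eps)\asymp K/\eps^2$, with constants depending on $\alpha$.
\item If $\alpha\le1/2$ and $\eps\to0$, then
\[
\eps^{-2(1-\alpha)/\alpha+o(1)}\le n^\star(K,k,\eps)\le K\,\eps^{-2(1-\alpha)/\alpha-o(1)}.
\]
\end{enumerate}
The scan sampler attains both upper bounds.
\end{theorem}

The existence of a random set is therefore not needed for estimation at the classical rate. Slightly more than half of the orders of monotonicity suffice.

\begin{theorem}[Bounded order]
\label{thm:fixed}
For every $k$, $O(K2^K/\eps^2)$ scan samples suffice. Conversely, for each fixed $k$ and $\eta>0$ there is $\eps>0$ such that $n^\star(K,k,\eps)\ge2^{(1-\eta)K}$ for all large $K$. This lower bound persists if the sampler may be changed adaptively after each observation. For $k\ge2$, it also holds for estimating the single number $\MMI(\nu)$ within $\eps$.
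\end{theorem}

Both bounds apply to the class of all lower probabilities, since it lies between $\cV_2$ and $\cV_1$.

\subsection{Kernel and lower Dudley metrics}

Precise probabilities can be estimated at rate $n^{-1/2}$ in the metric of any bounded kernel \citep{gretton}. No choice of sampler restores a polynomial rate for lower probabilities.

\begin{corollary}
\label{cor:kernel}
On the Borel sets of $[0,1]^d$, let $\cW$ be the class of $k$-monotone capacities, with $k$ fixed, or the class of lower probabilities. Let $\cF$ be the unit ball of the Sobolev space $H^\beta$ with $\beta>d/2$, which up to equivalence of norms is the space of a Mat\'ern kernel. Alternatively, let $\cF$ be the bounded-Lipschitz ball, which defines the lower Dudley metric, and put $\beta=1$. Then, as $\eps\to0$,
\[
\log n^\star(\cW,\cF,\eps)\asymp\eps^{-d/\beta},
\]
with constants depending on $k,d,\beta$. The minimax error is thus of order $(\log n)^{-\beta/d}$.
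\end{corollary}

\section{Related work}
\label{sec:related}

\paragraph{Sampling for IPs.} Apart from random sets, existing methods draw from precise distributions attached to the model. Examples are Monte Carlo for lower expectations \citep{decadt}, tests using the extreme points of a credal set \citep{credaltest}, and the estimator for contamination models proposed by \citet{iipm}. Each needs a particular representation of the model. \citet{walleyfine} take a different route, in which imprecision describes unstable frequencies. Our definition of a sampler borrows the notion of a measurement on a convex state space from quantum statistics \citep{holevo}.

\paragraph{Cooperative games.} The marginal law of the hit set $T$ is known in another guise. For $k=1$ it is the value of \citet{shapley}. In general it is the Shapley--Taylor index of \citet{sundararajan}, who axiomatise it, express it through random orders, and relate it to Taylor's formula along the diagonal of the multilinear extension of \citet{owen}. The index does not determine $\nu$ in general. The scan also records the misses, and our results concern the statistical experiment so obtained.

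\paragraph{Population recovery and approximate inclusion--exclusion.} Lossy population recovery estimates a distribution on binary strings from samples with erased coordinates \citep{dvir,moitra}. \citet{psw} proved that the optimal exponent at retention rate $\alpha$ is $2\max\{1,(1-\alpha)/\alpha\}$; see also \citet{de}. This is the closest earlier result, and the lower bound in Theorem~\ref{thm:phase} adapts their generating-function argument. Their setting has a true underlying distribution and a prescribed observation channel. Here the M\"obius measure is signed, so their analytic upper bound is unavailable, and the lower bounds must hold for every sampler. Our truncated series is in the spirit of \citet{orlitsky}. The moment-matching constructions descend from \citet{linial}, with nodes at squares as in \citet{spalek}. Theorem~\ref{thm:fixed} uses a hidden-set argument of the kind familiar from submodular optimisation \citep{feige}.

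To our knowledge, neither a most informative sampler nor bounds over all samplers were previously available for the classes $\cV_k$ with $k<K$.

\section{Discussion, limitations, and future directions}
\label{sec:discussion}

Commuting with mixtures is enough to give each level of Choquet's hierarchy a canonical sampler and a definite statistical cost. The results also guide modelling. A sample-based method for IIPMs that aims at polynomial cost must assume a high order of monotonicity, or must restrict the model in some other way.

Several limits should be kept in mind. The bounds are worst cases over $\cV_k$, and structured subclasses can be much cheaper. We count samples and not computation: a direct implementation of one scan step evaluates $\nu$ on up to $2^k$ events. Theorem~\ref{thm:main} determines $\log n^\star$ up to constant factors, and the second part of Theorem~\ref{thm:phase} leaves a factor $K$. Adaptive changes of sampler are covered only for bounded $k$, and we do not know how much they help when $k$ grows. Finally, we have not determined whether the class of all lower probabilities has a greatest label-invariant sampler of its own.

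\appendix
\section{Proofs and derivations}
\label{app:proofs}

Throughout, $R=\min\{K,KL/k\}$.

\subsection{Proof of Theorem~\ref{thm:canonical}}

\begin{lemma}
\label{lem:decomp}
Every sampler on $\cV_k$ has the form $Q_\nu=\sum_{(T,U)\in\cT}e_{T,U}(\nu)M_{T,U}$, with finite non-negative measures $M_{T,U}$. Their total masses $v(T,U)$ satisfy $\frac1{K!}\sum_\pi v(\pi T,\pi U)=w(T,U)$.
\end{lemma}

\begin{proof}
Each $u_Z$ lies in $\cV_k$. Move the negative terms of $\nu=\sum m(Z)u_Z$ to the left and normalise. The mixture property then gives $Q_\nu=\sum m(Z)Q_{u_Z}$. Let $p_Z$ be a density of $Q_{u_Z}$ with respect to $M=\sum_ZQ_{u_Z}$. Then $p_\nu(\omega)=\sum m(Z)p_Z(\omega)$ is a density of $Q_\nu$ and is affine in $\nu$. For $M$-almost every $\omega$, it is non-negative at the finitely many vertices of $\cV_k$, and hence on $\cV_k$.

By the affine Farkas lemma, it is a non-negative combination of the functions $e_{T,U}$ with $|T|\le k$, which include the constant $1$. Repeated use of \eqref{eq:split} leaves only terminal pairs:
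\[
p_\nu(\omega)=\sum_{(T,U)\in\cT}c_{T,U}(\omega)\,e_{T,U}(\nu),\qquad c_{T,U}(\omega)\ge0.
\]
The coefficients can be chosen measurably, because a finitely generated cone is a finite union of cones with linearly independent generators. Taking $\nu=u_T$ gives $c_{T,U}\le p_T$. Hence $M_{T,U}=c_{T,U}M$ is finite.

Total masses give $\sum v(T,U)e_{T,U}=1$ on $\cV_k$. The average $\bar v$ of $v$ over permutations satisfies the same identity and depends only on $|T|$ and $|U|$. Evaluate the identity at $u_Z$. For $|Z|<k$ it reads $\bar v(Z,\cX\setminus Z)=1$. For $|Z|=z\ge k$ it reads
\[
\binom zk\sum_{j=0}^{K-z}\binom{K-z}{j}\bar v_j=1,
\]
where $\bar v_j$ is the value for $|T|=k$ and $|U|=j$. Taking $z=K,K-1,\dots,k$ determines the $\bar v_j$ one at a time. By \eqref{eq:law}, $w$ satisfies the same equations, so $\bar v=w$.
\end{proof}

We have $e_{\pi T,\pi U}(\pi\nu)=e_{T,U}(\nu)$. If $Q$ is label-invariant, then
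\[
Q_\nu=\frac1{K!}\sum_\pi\pi^{-1}Q_{\pi\nu}=\sum_{(T,U)\in\cT}e_{T,U}(\nu)\bar M_{T,U},\qquad \bar M_{T,U}=\frac1{K!}\sum_\pi\pi^{-1}M_{\pi T,\pi U}.
\]
The measure $\bar M_{T,U}$ has mass $w(T,U)$, so $\bar M_{T,U}/w(T,U)$ is the required kernel.

A general $Q$ is a post-processing of the sampler that returns $(T,U)$ with probability $v(T,U)e_{T,U}(\nu)$. By data processing,
\[
H^2(Q_{\pi\nu},Q_{\pi\mu})\le\sum_{(T,U)\in\cT}v(\pi T,\pi U)\Big(\sqrt{e_{T,U}(\nu)}-\sqrt{e_{T,U}(\mu)}\Big)^2.
\]
Averaging over $\pi$ gives \eqref{eq:average}.\qed

\subsection{Proof of Corollary~\ref{cor:optimal}}

\begin{lemma}
\label{lem:twopoint}
Let $\cF$ be closed under permutations. If $\nu,\mu\in\cV_k$ and $\operatorname{IIPM}_\cF(\nu,\mu)>2\eps$, then $n^\star(\cV_k,\cF,\eps)\,H^2(P_\nu,P_\mu)\ge1/9$.
\end{lemma}

\begin{proof}
Suppose $Q$ succeeds with $n$ samples. For every $\pi$, the estimator distinguishes $\pi\nu$ from $\pi\mu$ with both errors at most $1/3$. The two $n$-sample laws are therefore at least $1/3$ apart in total variation, so $nH^2(Q_{\pi\nu},Q_{\pi\mu})\ge1/9$. Apply \eqref{eq:average}.
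\end{proof}

We use the testing theorem of \citet{lecam}: if two convex sets of distributions are at squared Hellinger distance at least $h$, some test on $n$ independent samples has both worst-case errors at most $e^{-nh/2}$.

For $f\in\cF$ and $t\in\{0,\eps,\dots,\lceil1/\eps\rceil\eps\}$, test $\int f\,d\nu\le t$ against $\int f\,d\nu\ge t+3\eps$. The two sets of scan laws are convex. If one is empty, the test is trivial. Otherwise Lemma~\ref{lem:twopoint} allows $h=1/(9n^\star)$. With the stated sample size, a union bound shows that, with probability at least $2/3$, no test errs. For each $f$, return the least $t$ at which the first hypothesis is accepted. It lies between $\int f\,d\nu-3\eps$ and $\int f\,d\nu+\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}
\label{app:upper}

Fix an event $A$, and put $S=\cX\setminus A$ and $s=|S|$. We construct a function $Y$ of one scan with
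\begin{equation}
\label{eq:goal}
|\EE Y-\nu(A)|\le\eps/2,\qquad|Y|\le M=e^{O(R)}.
\end{equation}
By Hoeffding's inequality and a union bound over the $2^K$ events, $O(KM^2/\eps^2)$ samples then suffice, as required.

Define $\lambda>0$ by $(3+\lambda)e^{-\lambda/2}=\eps/4$. Then $2L\le\lambda\le3L$, and $\lambda/L\to2$ as $\eps\to0$. If $k-1<2\lambda$, then $R\ge K/7$, and \eqref{eq:goal} holds for the unbiased estimator
\begin{equation}
\label{eq:naive}
Y=\binom Ks\,\one[\text{the first $s$ outcomes are those of $S$, and all are misses}].
\end{equation}
From now on, assume $\sigma:=\lambda/(k-1)\le1/2$, and put $\rho=1-\sigma$. Then $R=KL/k\asymp\sigma K$.

\paragraph{Step 1: reduction to one variable.} Let $\varphi(t)=\sum_Zm(Z)(1-t)^{|Z\cap S|}$, so that $\varphi(0)=1$ and $\varphi(1)=\nu(A)$. We have
\begin{equation}
\label{eq:derivative}
\frac{(-1)^l\varphi^{(l)}(t)}{l!}=\sum_{T\subseteq S,\,|T|=l}\ \sum_{U\subseteq S\setminus T}t^{|U|}(1-t)^{s-l-|U|}\,e_{T,U}(\nu),
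\end{equation}
since for $\nu=u_Z$ both sides equal $\binom al(1-t)^{a-l}$, where $a=|Z\cap S|$. For $l\le k$, each $e_{T,U}(\nu)$ here is a path probability. Hence \eqref{eq:derivative} lies in $[0,\binom Kl]$ for $t\in[0,1]$. Taylor's formula at $1$ gives
\[
\varphi(t)=\sum_{a<k}x_a(1-t)^a+\int_t^1(1-t/\tau)^{k-1}x(\tau)\,d\tau,
\]
where $x_a=(-1)^a\varphi^{(a)}(1)/a!$ and $x(\tau)=(-1)^k\tau^{k-1}\varphi^{(k)}(\tau)/(k-1)!$. Thus
\begin{equation}
\label{eq:weights}
x_0=\nu(A),\qquad x_a\ge0,\qquad0\le x(\tau)\le k\binom Kk\tau^{k-1},\qquad\sum_{a<k}x_a+\int_0^1x(\tau)\,d\tau=1.
\end{equation}
For $b\in[0,1]$, define the polynomial
\[
\varphi_b(t)=\sum_{a<k}x_a(1-t)^a+\int_b^1(1-t/\tau)^{k-1}x(\tau)\,d\tau .
\]
Since $\varphi(t)-\varphi_b(t)=O(|t-b|^k)$, this is the Taylor polynomial of $\varphi$ at $b$ of degree $k-1$.

\paragraph{Step 2: an extrapolation formula.} For a polynomial $p$, define
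\[
G_i(p)=\sum_{l=0}^i\binom il\frac{\sigma^lp^{(l)}(\sigma)}{l!},\qquad
\Lambda(p)=\sum_{i<k-1}\sigma\rho^iG_i(p)+\rho^{k-1}G_{k-1}(p).
\]
Vandermonde's identity gives $G_i(t^j)=\binom{i+j}j\sigma^j$. By the negative binomial series,
\begin{equation}
\label{eq:series}
\sum_{i\ge0}\sigma\rho^iG_i(p)=p(1).
\end{equation}
The functional $\Lambda$ is a convex combination of $G_0,\dots,G_{k-1}$. In particular, $\Lambda(1)=1$ and $\Lambda(\varphi)=\Lambda(\varphi_\sigma)$.

\begin{lemma}
\label{lem:rotation}
For $\tau>\sigma$ and all integers $i,j\ge0$, we have $\big|G_i\big((1-t/\tau)^j\big)\big|\le(1-\sigma/\tau)^{(j-i)/2}$.
\end{lemma}

\begin{proof}
Write $\sigma/\tau=\sin^2\theta$ with $0<\theta<\pi/2$. Then
\[
(\cos\theta)^{i-j}\,G_i\big((1-t/\tau)^j\big)=\sum_l(-1)^l\binom il\binom jl(\sin\theta)^{2l}(\cos\theta)^{i+j-2l}.
\]
This is the coefficient of $x^iy^j$ in $(x\cos\theta+y\sin\theta)^i(y\cos\theta-x\sin\theta)^j$. In $L^2$ of the standard Gaussian measure on $\mathbb C^2$, monomials are orthogonal and rotations act isometrically. The coefficient therefore has absolute value at most $1$.
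\end{proof}

For $\sigma<\tau\le1$, we have $1-\sigma/\tau\le\rho$, so the lemma gives
\[
\big|\Lambda\big((1-t/\tau)^{k-1}\big)\big|\le(1+\lambda)\rho^{(k-1)/2}.
\]
For $p=(1-t)^a$ with $a\ge1$, the lemma gives $|G_i(p)|\le\rho^{-i/2}$. Subtracting \eqref{eq:series}, whose value is $0$,
\[
|\Lambda(p)|=\Big|\rho^{k-1}G_{k-1}(p)-\sum_{i\ge k-1}\sigma\rho^iG_i(p)\Big|\le\Big(1+\frac\sigma{1-\sqrt\rho}\Big)\rho^{(k-1)/2}\le3\rho^{(k-1)/2}.
\]
Together with \eqref{eq:weights} and $\rho^{k-1}\le e^{-\lambda}$, these bounds yield
\begin{equation}
\label{eq:bias}
|\Lambda(\varphi_\sigma)-\nu(A)|\le\eps/4.
\end{equation}
It remains to estimate $\Lambda(\varphi_\sigma)$. Put $r_0=k/(100K)$.

\paragraph{Step 3: the case $\sigma>r_0/2$.} We can write $\Lambda(\varphi)=\sum_{l<k}g_l(-\sigma)^l\varphi^{(l)}(\sigma)/l!$, with coefficients $|g_l|\le2^k$ that do not depend on $\nu$. Let $E_N$ be the event that the scan inspects at least $N$ outcomes, that the first $N$ all lie in $S$, and that their number $J_N$ of hits is less than $k$. Put
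\[
Y=\sum_{N=0}^s\one_{E_N}\,g_{J_N}\binom KN\sigma^N\rho^{s-N}.
\]
The scan passes through a state $(T,U)$ with $|T|<k$ and $|T|+|U|=N$ with probability $e_{T,U}(\nu)/\binom KN$. By \eqref{eq:derivative}, $\EE Y=\Lambda(\varphi)$. Also $|Y|\le2^k(1+\sigma)^K$ and $k<200\sigma K$. This proves \eqref{eq:goal}.

\paragraph{Step 4: the case $\sigma\le r_0/2$.} The scan always inspects the first $k-1$ outcomes of its order. Let $J$ be the number of these that are hits and lie in $S$. Let $B\sim\operatorname{Beta}(k,K-k+1)$ be independent of the scan. For $l<k$, summing path probabilities with \eqref{eq:split} and evaluating a beta integral give
\[
\EE\binom Jl=\frac{\binom{k-1}l}{\binom Kl}\sum_{T\subseteq S,\,|T|=l}e_{T,\emptyset}(\nu),\qquad
\EE B^{-l}=\frac{\binom Kl}{\binom{k-1}l}.
\]
By \eqref{eq:derivative} at $t=0$, we get $\EE(1-t/B)^J=\varphi_0(t)$. Hence
\[
Y=\EE_B\,\Lambda\big((1-t/B)^J\big)
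\]
has mean $\Lambda(\varphi_0)$. We now compare this with $\Lambda(\varphi_\sigma)$ and bound $Y$.

For $l<k$, we have $0\le\Lambda(t^l)\le4^k\sigma^l$. So for $j<k$ and $\tau\le r_0$,
\[
\big|\Lambda\big((1-t/\tau)^j\big)\big|\le4^k(1+\sigma/\tau)^j\le4^k(2r_0/\tau)^{k-1}.
\]
Both $x(\tau)$ and the density of $B$ are at most $k\binom Kk\tau^{k-1}$. The integral of the last bound over $(0,r_0]$, against either density, is therefore at most
\[
k\binom Kk(8r_0)^k\le k(8e/100)^k\le2^{-k}.
\]
In particular, $|\Lambda(\varphi_0)-\Lambda(\varphi_\sigma)|\le2^{-k}\le\eps/4$, since $k\ge4L$. With \eqref{eq:bias}, this gives the required bias. For $\tau>r_0$ we use Lemma~\ref{lem:rotation}, and obtain
\begin{equation}
\label{eq:size}
|Y|\le1+\EE\big[W(B)\one[B>r_0]\big],\qquad
W(\tau)=\zeta_\tau^{k-1}+\sigma\sum_{i<k-1}\zeta_\tau^i,\qquad
\zeta_\tau=\frac{\rho}{\sqrt{1-\sigma/\tau}}.
\end{equation}
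For $\tau>r_0\ge2\sigma$, we have $\zeta_\tau\le e^{\sigma/r_0}$. Thus $W(\tau)\le(1+\lambda)e^{\lambda/r_0}=e^{O(R)}$, which proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}
\label{app:lower}

On probability measures, every sampler is a post-processing of an ordinary draw. Estimating a distribution on $K$ points within $2\eps$ in total variation needs $\Omega(K/\eps^2)$ draws \citep{canonne}. Hence
\begin{equation}
\label{eq:classical}
n^\star(K,k,\eps)\gtrsim K/\eps^2 .
\end{equation}
Put $c_1=1/1280$. By \eqref{eq:classical}, we may assume $R\ge2L/c_1$, which implies $K/k\ge2/c_1$. By Lemma~\ref{lem:twopoint}, it now suffices to find $\nu,\mu\in\cV_k$ and $D\gtrsim R$ with $\LTV(\nu,\mu)>2\eps$ and $\TV(P_\nu,P_\mu)\le e^{-D}$.

\paragraph{Step 1: models that stop the scan early.} Fix $S\subseteq\cX$ of size $s\le K-k$. Call a sequence $q(0),\dots,q(s)$ \emph{admissible} if $q(0)=1$ and its forward differences satisfy $(-1)^j\Delta^jq\ge0$ for $0\le j\le k$, wherever defined. Put $\nu_q(\cX\setminus U)=q(|U|)$ for $U\subseteq S$, and $\nu_q(\cX\setminus U)=0$ for all other $U$. Then
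\[
e_{T,U}(\nu_q)=\begin{cases}(-1)^j\Delta^jq(|U|)\text{ with }j=|T\cap S|,&U\subseteq S,\\0,&\text{otherwise.}\end{cases}
\]
So $\nu_q\in\cV_k$ and $\nu_q(\cX\setminus S)=q(s)$. Every inspected outcome outside $S$ is a hit.

Let $N$ be the number of outcomes of $S$ that precede the $k$th outcome of $\cX\setminus S$ in the random order. The scan inspects at most $N$ outcomes of $S$. Given the order, its law therefore depends only on $q(0),\dots,q(N)$. The event $N\ge D$ requires $D$ of the first $D+k-1$ outcomes to lie in $S$. So if admissible sequences $q,q'$ agree on $\{0,\dots,D-1\}$, where $D\le s$, then
\begin{equation}
\label{eq:hide}
\TV(P_{\nu_q},P_{\nu_{q'}})\le\Pr(N\ge D)\le\binom{D+k-1}D\Big(\frac sK\Big)^D\le\Big(e\Big(1+\frac kD\Big)\frac sK\Big)^D.
\end{equation}

\paragraph{Step 2: the case $k\le c_1R$.} Put $l=\min\{k,\lfloor L\rfloor\}$ and $\sigma=l/(16k)$. Let $\cG$ be the compact family of polynomials
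\[
(1-t)^a\quad(a=1,\dots,k),\qquad(1-yt)^k\quad(1\le y\le1/\sigma).
\]
We claim that the constant $1$ lies in $2^{l+1}\operatorname{conv}(\cG\cup-\cG)$.

Otherwise, separation gives a linear functional $\Gamma$ with $\Gamma(1)=1$ and $|\Gamma|\le2^{-l-1}$ on $\cG$. Consider $G(y)=\Gamma((1-yt)^k)$, a polynomial of degree at most $k$. For $y\in[0,1]$, the polynomial $(1-yt)^k$ is a binomial mixture of the $(1-t)^a$ with $0\le a\le k$. Hence $|G|\le1$ on all of $[0,1/\sigma]$.

V.~A.~Markov's inequality states that a polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, has $l$th derivative bounded there by $k^{2l}/(2l-1)!!$ \citep{borwein}. After rescaling, the coefficient of $y^l$ in $G$ has absolute value at most
\[
\frac{(4\sigma k^2)^l}{(2l)!}\le\Big(\frac{e^2}{16}\Big)^l\Big(\frac kl\Big)^l<\frac12\binom kl.
\]
But that coefficient is $\pm\binom kl\Gamma(t^l)$. Expanding $t^l=(1-(1-t))^l$ gives $|\Gamma(t^l)|\ge1-2^l2^{-l-1}=1/2$. This contradiction proves the claim.

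Write $1$ as a signed combination of members of $\cG$, with total absolute weight at most $2^{l+1}$, and move the negative terms to the side of $1$. Evaluation at $t=0$ shows that both sides have the same total weight, which is at most $2^{l+1}$. Divide by it, and replace each $(1-yt)^k$ by $(\max\{1-yt,0\})^k$. This produces functions $\psi,\psi'$ on $[0,1]$ with the following properties:
\begin{itemize}
\item They equal $1$ at $0$, and their finite differences alternate in sign up to order $k$.
\item They agree on $[0,\sigma]$.
\item They satisfy $\psi(1)\ge2^{-l-1}>2\eps$ and $\psi'(1)=0$.
\end{itemize}
Take $s=\lfloor K/20\rfloor$, $q(u)=\psi(u/s)$, $q'(u)=\psi'(u/s)$ and $D=\lfloor\sigma s\rfloor+1$. Since $l\ge\min\{k,L\}/2$ and $s\ge K/40$, we have $D\ge c_1R\ge k$. So \eqref{eq:hide} is at most $(e/10)^D\le e^{-D}$.

\paragraph{Step 3: the case $k>c_1R$.} Since $k\le c_1K/2$, we have $R=KL/k$. Put
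\[
h=\lfloor c_1K/k\rfloor,\qquad\ell=\lfloor L/3\rfloor,\qquad D=\ell h,\qquad s=2\ell h^2.
\]
Then $R\lesssim D\le c_1R<k$ and $s/K\le(k/D)(s/K)\le2c_1$. So $s\le K-k$, and the right side of \eqref{eq:hide} is at most $e^{-D}$.

The divided difference on the nodes $0,1,2\cdot1^2,\dots,2h^2$ annihilates polynomials of degree at most $h$. Its weight at a node $y\ne0$, relative to its weight at $0$, has absolute value $\prod_{y'\ne0,y}y'/|y-y'|$. For $y=1$ and $y=2i^2$, these values are
\[
\prod_{j=1}^h\Big(1-\frac1{2j^2}\Big)^{-1}\le\frac1{1-\pi^2/12}
\qquad\text{and}\qquad
\frac1{2i^2-1}\cdot\frac{2\,h!^2}{(h-i)!\,(h+i)!}\le\frac2{i^2}.
\]
Their sum over $y\ne0$ is less than $9$. Use the normalised weights as coefficients of a polynomial $g(z)$ of degree $2h^2$. Its absolute coefficients sum to $1$, it has $g(0)\ge1/10$, and it has a zero of order at least $h$ at $z=1$.

The absolute coefficients of $g^\ell$ sum to at most $1$, and $g^\ell$ has a zero of order at least $D$ at $1$. Normalise the positive and negative parts of its coefficient sequence to get laws $p_+,p_-$ on $\{0,\dots,s\}$. They have equal moments of all orders below $D$, while $p_+(0)\ge2\cdot10^{-\ell}>2\eps$ and $p_-(0)=0$.

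For a law $p$ on $\{0,\dots,s\}$, let
\begin{equation}
\label{eq:exchangeable}
q_p(u)=\sum_ap(a)\binom{s-a}u\Big/\binom su.
\end{equation}
This is the probability that a uniformly placed subset of $S$, whose size has law $p$, avoids $u$ given outcomes. So $q_p$ is admissible and $q_p(s)=p(0)$. Moreover, $q_p(u)$ depends only on the moments of $p$ up to order $u$. The pair $q_{p_+},q_{p_-}$ therefore has the required properties.\qed

\subsection{Proof of Theorem~\ref{thm:phase}}

\paragraph{Upper bounds.} Here $\sigma=\lambda/(k-1)\to0$ and $r_0\to\alpha/100$, so Step~4 of Section~\ref{app:upper} applies. Fix $r\in(0,\alpha)$. We have $\Pr(B<r)=\Pr(\operatorname{Bin}(K,r)\ge k)=e^{-\Omega(K)}$, while $W\le e^{o(K)}$ on $(r_0,1]$. So the event $B<r$ contributes $o(1)$ to \eqref{eq:size}. For $\tau\ge r$,
\[
\log\zeta_\tau\le\log\zeta_r=\sigma\Big(\frac1{2r}-1+o(1)\Big).
\]
If $\alpha>1/2$, choose $r>1/2$. Then $\zeta_\tau\le1-c\sigma$ for some $c=c(r)>0$, so $W(\tau)\le1+1/c$. Thus $Y$ is bounded and $O(K/\eps^2)$ samples suffice.

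If $\alpha\le1/2$, then $\lambda=(2+o(1))L$ gives $|Y|\le\eps^{2-1/r-o(1)}$. So $K\eps^{-2(1-r)/r-o(1)}$ samples suffice. Let $r\uparrow\alpha$.

\paragraph{Lower bounds.} For $\alpha\ge1/2$, use \eqref{eq:classical}. For $\alpha<1/2$, fix $r\in(\alpha,1/2)$ and $0<\kappa<(1-r)/r$. Let $\mathbb D_r=\{z\in\mathbb C:|z-(1-r)|\le r\}$. For small $\delta>0$, consider
\[
\frac{(1-\delta)(1-z)}{1-(1-2\delta)z}=\frac{1-\delta}{1-2\delta+2\delta/(1-z)}.
\]
On $\mathbb D_r\setminus\{1\}$, we have $\operatorname{Re}\frac1{1-z}\ge\frac1{2r}$. The modulus on $\mathbb D_r$ is therefore at most $(1-\delta)/(1-2\delta+\delta/r)$, which is less than $(1-\delta)^\kappa$ for small $\delta$. The same computation bounds it by $1$ on the unit disc. Truncating the geometric series and rescaling slightly gives a real polynomial $g$ with
\[
g(1)=0,\qquad g_0:=g(0)\in(0,1),\qquad|g|\le1\text{ on the unit disc},\qquad|g|<g_0^\kappa\text{ on }\mathbb D_r.
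\]

Let $C_1\ge2\deg g$ be a large fixed integer. Let $\ell$ be the largest integer with $g_0^\ell/(C_1\ell+1)>2\eps$, and put $s=C_1\ell$. Then $g_0^\ell=\eps^{1-o(1)}$, and $s$ is of order $L=o(K)$. Write $g^\ell=\sum_ac_az^a$, so that $|c_a|\le1$ and $\sum_a c_a=0$. Define laws on $\{0,\dots,s\}$ by
\[
p(a)=\frac1{s+1},\qquad p'(a)=\frac{1+c_a}{s+1}.
\]
Let $\nu,\mu$ be the capacities built from these laws through \eqref{eq:exchangeable}. Then $\LTV(\nu,\mu)>2\eps$. Each is the belief function of a random set $Z\supseteq\cX\setminus S$, and the scan reads membership in $Z$.

Put $N_0=\lfloor(s+1)r\rfloor$, and let $J$ count the elements of $Z$ among $N_0$ given outcomes of $S$. By exchangeability, $J$ is sufficient for the membership pattern of those outcomes. Under $\nu$ it is uniform on $\{0,\dots,N_0\}$, because memberships in $S$ are then coin tosses with a common uniform bias. To compare with $\mu$, set
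\[
F(z,z')=\sum_ac_ax^ay^{s-a}=y^sg(x/y)^\ell,\qquad x=1-r+rz,\quad y=1-r+rz'.
\]

We claim that $|F|\le g_0^{\kappa\ell}$ when $|z|=|z'|=1$. In that case $x,y\in\mathbb D_r$. By continuity, there is $\theta>0$, independent of $C_1$, such that $|y-1|\le\theta$ implies $|g(x/y)|\le g_0^\kappa$. This gives the claim for such $y$. For the other $y$, we have $|y|\le1-\theta'$ for a fixed $\theta'>0$. The polynomial $y^{\deg g}g(x/y)$ is bounded by $1$ on the unit torus, and hence on the unit bidisc. So $|F|\le(1-\theta')^{s/2}\le g_0^{\kappa\ell}$ for large $C_1$.

The coefficient of $z^j(z')^{N_0-j}$ in $F$ is
\[
(s+1)\Pr\big(\operatorname{Bin}(s,r)=N_0\big)\,\big(\Pr\nolimits_\mu(J=j)-\Pr\nolimits_\nu(J=j)\big).
\]
As $N_0$ is a mode of the binomial law, the prefactor is at least $1$. By Cauchy's estimate, the two laws of $J$ differ pointwise by at most $g_0^{\kappa\ell}$. Their squared Hellinger distance is at most their $\chi^2$ divergence, and so at most $(s+1)^2g_0^{2\kappa\ell}$.

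Let $N$ be as in Section~\ref{app:lower}. Given an order with $N\le N_0$, the scan is a function of the memberships of the first $N_0$ outcomes of $S$. The event $N>N_0$ requires more than $rs$ outcomes of $S$ to occupy the first $N_0+k=(\alpha+o(1))K$ positions. By Hoeffding's inequality for sampling without replacement, its probability is eventually at most $e^{-s(r-\alpha)^2}$. For large $C_1$ this is at most $g_0^{2\kappa\ell}$. Averaging over orders,
\[
H^2(P_\nu,P_\mu)\le\big((s+1)^2+2\big)g_0^{2\kappa\ell}=\eps^{2\kappa-o(1)}.
\]
Apply Lemma~\ref{lem:twopoint}, and let $r\downarrow\alpha$ and $\kappa\uparrow(1-\alpha)/\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

The estimator \eqref{eq:naive} is unbiased and lies in $[0,2^K]$, so its variance is at most $2^K$. Bernstein's inequality and a union bound give the upper bound.

For the lower bound, choose $\xi\in(0,1/4)$ so small that $\sum_{i\le\xi K+k}\binom Ki\le2^{\eta K/2}$ for large $K$. Let $b$ be smooth, with $b(0)=1$ and $b=0$ on $[\xi,1]$. Choose $\theta>0$ with $\theta|b^{(j)}|\le1/2$ on $[0,1]$ for $1\le j\le k$. Let $h(t)=(e^t-1)/(e-1)$, whose derivatives of positive order all exceed $1/2$ on $[0,1]$. For $|S|=\lfloor K/2\rfloor$, define
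\[
\nu_0(A)=h(|A|/K),\qquad\nu_S(A)=\nu_0(A)-\theta\,b(|A\triangle S|/K).
\]
Both are $0$ at $\emptyset$ and $1$ at $\cX$. The quantities $|A|$ and $|A\triangle S|$ are affine in the indicator vector of $A$. So $\nu_S$ extends smoothly to $[0,1]^\cX$, with mixed derivatives $K^{-j}(h^{(j)}\pm\theta b^{(j)})\ge0$ for $1\le j\le k$. Since $e_{T,U}$ is a mixed difference of order $|T|$, both $\nu_0$ and $\nu_S$ belong to $\cV_k$.

We have $\nu_0(S)-\nu_S(S)=\theta$. By convexity of $h$, the event $S$ attains $\MMI(\nu_0)$, so also $\MMI(\nu_S)\ge\MMI(\nu_0)+\theta$. For $\eps\le\theta/3$, a successful estimator for either task therefore distinguishes $\nu_0$ from every $\nu_S$.

By Lemma~\ref{lem:decomp}, each sampler used first draws a terminal pair with probability $v(T,U)e_{T,U}(\nu)$ and then post-processes it. Reveal these pairs to the estimator. Say that $(T,U)$ \emph{touches} $S$ if $|(\cX\setminus U)\triangle S|\le\xi K+k$. If it does not, then $e_{T,U}(\nu_S)=e_{T,U}(\nu_0)$. Hence, even with adaptive choices, the transcript laws under $\nu_0$ and $\nu_S$ coincide on transcripts in which no pair touches $S$. Their total variation distance is at most the $\nu_0$-probability that some pair touches $S$.

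Each pair touches at most $2^{\eta K/2}$ sets. Averaging over $S$, success with $n$ samples requires $n2^{\eta K/2}\ge\frac13\binom K{\lfloor K/2\rfloor}$. For large $K$, this gives $n\ge2^{(1-\eta)K}$.\qed

\subsection{Proof of Corollary~\ref{cor:kernel}}

\paragraph{Upper bound.} The class $\cF$ is uniformly bounded, say by $B$. It has an $\eps/2$-net in the supremum norm of size $N$ with $\log N=O(\eps^{-d/\beta})$ \citep{kt,birman}. Draw $g$ uniformly from the net and $t$ uniformly from $[-B,B]$. Return $g$ and a Bernoulli variable $X$ with mean $\nu(\{g\ge t\})$. This is a sampler. For each $f$ in the net, $2BN\,\one[g=f]X-B$ is unbiased for $\int f\,d\nu$. By Hoeffding's inequality, $O(B^2N^2\log(2N)/\eps^2)$ samples estimate all these integrals within $\eps/2$. The Lipschitz property of the Choquet integral extends the estimates to $\cF$.

\paragraph{Lower bound.} For lower probabilities, take $k=2$. Place disjoint rescaled copies of a smooth bump at the centres of $K=j^d$ congruent subcubes, each with value $\gamma=cK^{-\beta/d}$ at its centre. For a small constant $c$, every sum of these bumps lies in $\cF$. This follows by scaling for integer $\beta$ and for the Lipschitz ball, and by the Sobolev interpolation inequality otherwise.

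Every $k$-monotone capacity $\nu$ on the centres defines a member of $\cW$. The sum of the bumps at a set $A$ of centres has Choquet integral $\gamma\nu(A)$. Choose $K\asymp\eps^{-d/\beta}$ with $\gamma\ge\eps/\eps_0$. Then Theorem~\ref{thm:main} gives
\[
\log n^\star(\cW,\cF,\eps)\ge\log n^\star(K,k,\eps_0)\gtrsim K/k.
\]
This completes the proof.\qed

\end{document}
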